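\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Exact Formation Around a Stationary Target in Asymptotically Optimal Time at Every Communication Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robots on the boundary of a convex polygon must place themselves at equal angles around a stationary target. The self-triggered strategy of Zhou and Tokekar converges asymptotically, and their conditions ask for a communication range of order $1/N$ for $N$ robots. We consider deterministic robots that know the polygon, the target and their own positions, share a clock, and learn about each other only through instantaneous broadcasts of range $r_c$. Every $r_c>0$ allows them to reach the exact formation in finite time, without collisions and without knowing $N$.

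Our main result determines how fast this can be done. For perimeter $L$ and speed $v$, the best deadline that can be guaranteed for all teams of at least $n$ robots is $\frac{L}{2v}(1+\Delta(nr_c/L)+O(n^{-1/3}))$, uniformly in $r_c$. Here $\Delta$ is an explicit function of the geometry that decreases from one to zero. The lower bound covers all strategies in the model. The matching strategy takes $n$ as a parameter and uses at most $N+2n+O(n^{2/3})$ transmissions in total.

\vspace{2mm}
\emph{Note to Practitioners}---With a map and synchronized clocks, a team can surround a fixed target using very short-range radios and a few messages per robot on average. For large teams, short range at most doubles the worst-case time, and our formula shows how much of that loss a given radio recovers. The analysis assumes exact localization and reliable messages with negligible delay.
\end{abstract}

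\section{Introduction}
The accuracy with which range sensors locate a target depends on where they stand. For robots confined to the boundary of a convex region, Mart\'inez and Bullo~\cite{mb} showed that equal angular spacing around the target maximizes the determinant of the Fisher information. Reaching this \emph{uniform configuration} costs time and messages.

Zhou and Tokekar~\cite{zt} gave a self-triggered strategy that converges asymptotically to it. Their analysis bounds neither the time nor the number of messages. For a limited communication range $r_c$ and an unknown team size $N$, they state that $r_c\ge D_{\rm in}\sin(\pi/N)$ is necessary and that $r_c\ge L/N$ is sufficient. Here $L$ is the perimeter and $D_{\rm in}$ is the diameter of the largest inscribed circle.

We replace these conditions by a sharp relation between range and time. The target is known and stationary, as in their analysis. The robots are deterministic, have a map and a common clock, may put counters in their messages, and know nothing about each other except through messages. An elementary strategy then finishes exactly, in time $L/v$ at speed $v$, for every $r_c>0$. We prove that the optimal deadline for teams of at least $n$ robots is
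\begin{equation}\label{eq:intro}
\frac{L}{2v}\Bigl(1+\Delta\Bigl(\frac{nr_c}{L}\Bigr)+O(n^{-1/3})\Bigr),
\end{equation}
where $\Delta$ is defined in~\eqref{eq:delta} and the implied constant depends only on the polygon and the target.

For short ranges the leading term is $(L-nr_c/2)/v$, whatever the shape. For long ranges it is $L/(2v)$, which a centralized controller also needs. For a square with the target at its center, the first expression holds up to $nr_c=\pi L/4$, and the second holds exactly when $nr_c\ge\pi L/2$.

The lower bound comes from hiding one robot from the rest for half a lap. News of it must then reach almost everyone, since its presence changes the spacing. For the upper bound, the robots use that same half lap to form a connected chain as close as possible to the final formation. They must do so before they know $N$ or their ranks.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:prob} fixes the model. Section~\ref{sec:alg} proves~\eqref{eq:intro}. Section~\ref{sec:ext} treats robots with no estimate of the team size, with neighbor-only links, or with limited sensing. Section~\ref{sec:conc} discusses what remains open.

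\section{Related Work}\label{sec:rel}
The strategy of~\cite{zt} adapts the self-triggered deployment law of Nowzari and Cort\'es~\cite{nc}. Ajina et al.~\cite{atn} later gave an asynchronous event-triggered coverage law. Mart\'inez et al.~\cite{mbcf} formalized time and communication complexity for robotic networks, and showed that their agree-and-pursue law approximately equalizes spacing on a circle in $O(N^2\log N)$ rounds.

Flocchini et al.~\cite{fps} studied sensors on a ring that see each other but have no common coordinates. On an oriented ring they achieve exact deployment when the final spacing is known, and approximate deployment otherwise. Shibata~\cite{shibata} studied uniform deployment in ring networks. Kingston et al.~\cite{kbh} and Susca et al.~\cite{susca} divide a perimeter among patrolling agents that communicate when they meet. Avigad and van Doorn~\cite{avd} proved time bounds for the algorithm of~\cite{kbh}. Maiti et al.~\cite{maiti} minimize the maximum travel in uniform circle formation. We know of no earlier result that gives the optimal time, over all strategies, as a function of the range when the team size is unknown.

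Several of our tools are borrowed. Gathering in order to count is folklore, as are indistinguishability arguments. Exchanging roles instead of passing is standard for bouncing robots~\cite{bounce}. Lemma~\ref{lem:profile} uses a one-sided form of McShane's envelope~\cite{mcshane}. The function $\Delta$ is a continuous relative of the min-max displacements computed centrally for barrier coverage and connectivity~\cite{cglw,li}.

\section{Problem Formulation}\label{sec:prob}
Let $\Q$ be a convex polygon with $V$ vertices and perimeter $L$, and let $o$ be an interior point. At time zero, $N\ge2$ robots occupy distinct points of $\partial\Q$. They move along $\partial\Q$ at speed at most $v$. This is the physical speed limit from which~\cite{zt} derives an angular one. Each robot knows $\Q$, $o$, $v$, $r_c$, the time and its own position.

A transmission is heard at once by all robots within Euclidean distance $r_c$. Several rounds of transmissions may occur at one instant, but only finitely many in bounded time. Robots have no other information about one another. In particular, they are not told $N$ or who their cyclic neighbors are.

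A \emph{strategy} is a deterministic rule that selects a robot's motion and transmissions from what it knows and has heard. An execution \emph{completes by time $T$} if the configuration is uniform from $T$ on. A strategy is \emph{valid} if every execution, for every $N\ge2$, completes in finite time. It is \emph{collision-free} if the robots keep their strict cyclic order. Let $T^*(n)$ be the infimum of those $T$ for which some valid strategy completes by time $T$ for all $N\ge n$ and all initial positions.

We choose units with $L=v=1$ and write $r$ for $r_c$. Positions are counterclockwise arc lengths, lifted to $\mathbb R$. Let $X(u)$ be the position seen from $o$ in direction $2\pi u$. Then $X$ is increasing and $X(u+1)=X(u)+1$. The uniform configurations are $\{X(c+i/N):1\le i\le N\}$ for $c\in\mathbb R$. Put $\Lambda_-=\inf X'$ and $\Lambda=\sup X'$. For $\lambda\ge0$ define
\begin{align}
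\Delta(\lambda)&=\min_{c}\max_{c\le a\le b\le c+1}\bigl[X(b)-X(a)-\lambda(b-a)\bigr],\label{eq:delta}\\
\overline\Delta(\lambda)&=\int_0^1(X'(u)-\lambda)_+\,du.\nonumber
\end{align}
For $\lambda=Nr$, the bracket is the length of an arc minus the length that its share of the robots can span by radio.

\begin{lemma}\label{lem:delta}
We have $0<\Lambda_-<1<\Lambda<\infty$. The function $\Delta$ is nonincreasing and $1$-Lipschitz. For $\lambda\le\Lambda_-$, $\Delta(\lambda)=\overline\Delta(\lambda)=1-\lambda$. Both functions vanish exactly when $\lambda\ge\Lambda$.
\end{lemma}
The proof is in the Appendix. Below, $C$ denotes constants that depend only on $\Q$ and $o$.

\section{Self-Triggered Formation Algorithm}\label{sec:alg}
We begin with an elementary strategy, which also serves as a fallback. Let $\eta=\min\{r,1/2\}$ and choose $c$ with $X(c)=0$.

\medskip
\noindent\textbf{Algorithm 1:} \textsc{Gather and Spread}
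\begin{enumerate}
\item From position $x\in[0,1)$, move to $(1-\eta)/2+\eta x$ in time $(1-\eta)/2$.
\item Transmit $x$. Read off $N$ and the robot's own rank $i$ from the messages heard.
\item Move to $X(c+i/N)$ in time $(1+\eta)/2$.
\end{enumerate}
\medskip

A move of prescribed duration is always made at constant velocity. A simultaneous move between two ordered configurations therefore preserves their order, whether strict or weak.

\begin{theorem}[Any Range Suffices]\label{thm:any}
For every $r>0$, Algorithm 1 is collision-free and completes by time $1$, with one transmission per robot. Under any valid strategy, every robot of a team with $N\ge3$ transmits at least once.
\end{theorem}
\begin{proof}
The first move has length $(1-\eta)|x-1/2|$. It leaves the robots in order on an arc shorter than $r$, so they all hear each other. The second move ends in $(0,1]$ and has length at most $(1+\eta)/2$. Both respect the speed limit and the strict order.

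If a robot never transmits, deleting it leaves the other trajectories unchanged. But $N-1\ge2$ points of a uniform $N$-point configuration are not uniform.
\end{proof}

The necessary condition in~\cite[Theorem 1]{zt} rests on the premise that neighbors must be in range in the final configuration. Theorem~\ref{thm:any} shows that robots with a map and a clock can do without it.

Keeping neighbors in range can even be impossible at $r=1/N$. Since $\Lambda>1$, for large $N$ every uniform configuration has two neighbors on one edge that are more than $1/N$ apart, by a margin independent of the configuration. Robots equally spaced in arc length start with all their links and must break one. The modified strategy of~\cite[Theorem 2]{zt} stops a robot before it loses a link, so on a literal reading it needs a larger range than stated. We do not use that theorem.

\subsection{Control Law}
Index the robots in cyclic order by $i\in\mathbb Z$, with $x_{i+N}=x_i+1$. We first design \emph{nominal} trajectories $y_i$, which start at $x_i(0)$, have speed at most one and satisfy $y_i\le y_{i+1}$. For a small $\eta>0$, the robots actually follow
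\[
x_i(t)=(1-\eta)y_i(t)+\eta x_i(0).
\]
These trajectories respect the speed limit and satisfy
\begin{gather}
0<x_j-x_i\le y_j-y_i+\eta\qquad(i<j<i+N),\label{eq:gap}\\
|x_i-y_i|=\eta\,|y_i-x_i(0)|.\label{eq:off}
\end{gather}
A \emph{group} is the set of robots at one nominal point. Its members do not collide, and they hear each other if $\eta\le r$. Its \emph{leading} members are those of highest index.

The following lemma gives the shape of the chain that the robots will build.

\begin{lemma}\label{lem:profile}
Let $\lambda>0$. After a shift of the origins of direction and arc length, there is a nondecreasing $\lambda$-Lipschitz map $Y:[0,1]\to[0,1]$ with $Y(0)=0$ and $|Y-X|\le\Delta(\lambda)/2$ on $[0,1]$.
\end{lemma}
\begin{proof}
Shift directions so that $c=0$ attains the minimum in~\eqref{eq:delta}. Put
\[
Z(u)=\min_{0\le a\le u}[X(a)+\lambda(u-a)].
\]
Then $X-\Delta(\lambda)\le Z\le X$. Let $u\le u'$. Using the minimizer for $u$ gives $Z(u')\le Z(u)+\lambda(u'-u)$. In the minimum defining $Z(u')$, terms with $a\le u$ are at least $Z(u)$, and terms with $a>u$ are at least $X(u)\ge Z(u)$. So $Z$ is nondecreasing. Also $Z(1)-Z(0)\le X(1)-X(0)=1$. Take $Y=Z+\Delta(\lambda)/2$ and move the origin of arc length to $Y(0)$.
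\end{proof}

Fix $n\ge2$ and an even integer $k\ge2$. Set
\begin{gather*}
h=\frac1k,\qquad\gamma=\min\Bigl\{r,\frac\Lambda n\Bigr\},\qquad P=\Bigl\lfloor\frac h\gamma\Bigr\rfloor+1,\\
\lambda=\frac{nh}{P+k},\qquad\eta=\min\Bigl\{\frac h4,\ \gamma-\frac hP\Bigr\}>0.
\end{gather*}
Take $Y$ from Lemma~\ref{lem:profile}. \emph{Station} $d$ is the point $dh$. Define
\[
D(u)=\min\{\lfloor kY(u)\rfloor,\,k-1\},\qquad q=D(1).
\]
The nominal motion has three phases.

\emph{Gather} (duration $h/2$). Each robot moves to the nearest station, breaking ties forward. We call the resulting groups \emph{clusters}.

\emph{Convoy} (duration $1/2$). This phase has $k$ steps of duration $h/2$. We describe it with imaginary tokens, which may pass each other. A cluster of size $m$ at station $j$ issues tokens $l=1,\dots,m$. Token $l$ moves forward by $h/2$ in each of the first $f$ steps and backward by $h/2$ in each remaining step, where $f\in\{0,\dots,k-1\}$ satisfies
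\[
j+f-k/2\equiv D(l/m)\pmod k.
\]
Its net displacement is $(f-k/2)h$, so it ends at station $D(l/m)$.

In each step, a group counts the tokens that leave its point in the forward direction. It sends that many of its leading robots forward by $h/2$, and the others backward by $h/2$. We call these two sets its \emph{parts}.

\emph{Stretch} (duration $h$). \emph{Post} $s$ is the point $sh/P$, for $0\le s\le qP$. A group at a station $d<q$ with at least $P$ robots sends its $P-1$ leading robots, in order, to posts $dP+1,\dots,dP+P-1$. All other robots stay where they are.

\subsection{Triggering Policy}
Robots transmit only at instants that they can compute in advance. Each message names the nominal point, modulo one, for which it is meant, and robots elsewhere ignore it.

\begin{itemize}
\item[(T1)] After Gather, each robot transmits its offset $x_i-y_i$.
\item[(T2)] After each Convoy step, the leading robot of each nonempty part transmits the direction and size of that part. For a forward part, it adds the size of the cluster whose tokens moved with it.
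\item[(T3)] After Stretch, a count travels from post $0$ to post $qP$. The leading robot at each post adds the number of robots there and passes the total to the next post. If the count reaches post $qP$ and its final value is at least $n$, that value is relayed back to post $0$.
\end{itemize}

\medskip
\noindent\textbf{Algorithm 2:} \textsc{Self-Triggered Convoy}
\begin{enumerate}
\item Gather, and apply (T1).
\item Perform the $k$ Convoy steps, applying (T2) after each.
\item Stretch, and apply (T3).
\item If (T3) returns a value $N\ge n$, obtain the rank $i$ from the count. Move from the actual position to $X(i/N)$ in time $\tau=\Delta(\lambda)/2+3h/2+k\gamma$, and stop.
\item Otherwise run Algorithm 1 from the actual position.
\end{enumerate}
\medskip

For $0\le d\le q$ let $u_d=\min\{u:Y(u)\ge dh\}$, so that $Y(u_d)=dh$. Put $u_{q+1}=1$. The next lemma uses only that $0<\eta\le\min\{r,h/4\}$ and that $Y:[0,1]\to[0,1]$ is nondecreasing and $\lambda$-Lipschitz with $Y(0)=0$.

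\begin{lemma}\label{lem:convoy}
Gather and Convoy preserve the nominal order and can be executed with (T1) and (T2), using at most $N+2k^2$ transmissions. Afterwards all robots are at stations $0,\dots,q$, station $q$ is occupied, and each robot knows the size of its group and its rank in it. Renumber the robots $1,\dots,N$ starting from station $0$. Then:
\begin{enumerate}
\item[(a)] station $d$ holds $N_d\ge N(u_{d+1}-u_d)-k$ robots;
\item[(b)] if robot $i$ is at station $d$, then
\[
dh-\lambda k/N\le Y(i/N)\le(d+1)h.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Rounding to the nearest station is monotone, so Gather preserves order. By (T1), each robot learns the size of its cluster and its rank in it.

We claim that after $e$ steps all groups lie in $eh/2+h\mathbb Z$, each point holds equally many robots and tokens, and each robot knows its group's size and its rank in it. This holds for $e=0$. Suppose that it holds up to $e$.

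A token that next moves forward from $y$ has moved forward in every earlier step. It therefore comes from the cluster at $y-eh/2$, and the number of such tokens is determined by $y$, $e$ and the size $m$ of that cluster. For $e=0$ the group knows $m$ from (T1). For $e>0$ it learns $m$ from the arriving forward part. If no such part arrives, there are no such tokens. So the group can split as required.

Each new group joins the forward part of one group to the backward part of the group at distance $h$ ahead, where one of the parts may be empty. No robots cross, and robots and tokens remain equal in number at each point. The two messages of (T2) give the new size and ranks. This proves the claim. Each step uses at most $2k$ transmissions.

All tokens end at stations $0,\dots,q$, and the last token of each cluster ends at $q$. For $d\le q$, we have $D(u)<d$ exactly when $u<u_d$. A cluster of size $m$ thus sends between $mu_d-1$ and $mu_d$ tokens to the stations below $d$. There are at most $k$ clusters, so the number $M_d$ of robots below station $d$ satisfies
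\[
Nu_d-k\le M_d\le Nu_d.
\]
This also holds for $M_{q+1}=N$. Since $N_d=M_{d+1}-M_d$, we obtain (a).

If robot $i$ is at station $d$, then $M_d<i\le M_{d+1}$, so $u_d-k/N<i/N\le u_{d+1}$. Part (b) follows from $Y(u_d)=dh$, from $Y(u_{d+1})\le(d+1)h$, and from the monotonicity and Lipschitz bound of $Y$.
\end{proof}

\subsection{Convergence Analysis}
We first bound the time that any strategy needs. Since $\Q$ is a convex polygon, there is a constant $\kappa\ge1$ such that the shorter arc between two boundary points is at most $\kappa$ times their Euclidean distance.

\begin{theorem}[Necessary Condition]\label{thm:nec}
Let $N\ge2$. If a strategy completes by time $T$ from all initial positions of $N$ robots and of $N+1$ robots, then
\[
T\ge\frac{1+\Delta(Nr)}2-(V+4)\kappa r-\frac\Lambda N.
\]
This holds even if robots may pass each other, and with no bound on the number or size of messages.
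\end{theorem}
\begin{proof}
Put $t_0=1/2-2\kappa r$. If $t_0\le0$ the claimed bound is negative, so assume $t_0>0$.

\emph{Step 1: hiding one robot.} Let $\xi(t)$ be the trajectory of a robot that starts at $0$ and hears nothing. In execution $E$, start $N$ robots at arc distance less than $\kappa r$ from $\xi(t_0)+1/2$. In execution $E'$, add a \emph{lone} robot at $0$. At any time $t\le t_0$, the arc distance from $\xi(t)$ to any of the $N$ robots exceeds
\[
\tfrac12-\kappa r-t-(t_0-t)=\kappa r.
\]
Hence, up to time $t_0$, the lone robot follows $\xi$ and is out of everyone's range.

Call one of the $N$ robots \emph{affected} from the first round, at a time $t_j\le T$, in which it hears different things in $E$ and $E'$. A missing message counts as a difference. Until then its position and transmissions are the same in both executions. Call the lone robot affected from time $t_0$. Every other affected robot $j$ has $t_j>t_0$. It also has a \emph{parent}: a robot affected earlier that is within range of $j$ at time $t_j$ in at least one execution. Fix one such parent and execution for each $j$. This defines a tree rooted at the lone robot.

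Two unaffected robots would have the same positions at time $T$ in both executions. Their directions would differ by an element of $\frac1N\mathbb Z\cap\frac1{N+1}\mathbb Z=\mathbb Z$, which is impossible in a uniform configuration. So the tree has at least $N$ vertices, and $S=T-t_0$ is positive.

\emph{Step 2: separating motion from radio hops.} Let $\psi:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with slope $0$ within $\kappa r$ of every lifted vertex of $\Q$ and slope $1$ elsewhere. Then
\begin{equation}\label{eq:psi}
\psi(x')-\psi(x)\ge x'-x-2V\kappa r\quad(0\le x'-x\le1).
\end{equation}
Two points within range have lifts with $|x-x'|\le\kappa r$. If the arc between them contains a vertex, $\psi$ is constant on it. Otherwise the arc is straight and has length at most $r$. In both cases $|\psi(x)-\psi(x')|\le r$.

Lift the trajectory of the lone robot and give it the label $\psi(\xi(t_0))$. Proceed down the tree. If $j$ has parent $i$, lift its position at time $t_j$ to within $\kappa r$ of that of $i$ in the chosen execution. Give it the label
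\[
w_j=w_i+\psi(x_j(t_j))-\psi(x_i(t_j)),
\]
evaluated in that execution. Since $x_j(t_j)$ is the same in $E$ and $E'$, this lift extends continuously to both. We have $|w_j-w_i|\le r$. As $\psi$ is $1$-Lipschitz, induction down the tree gives
\begin{equation}\label{eq:label}
|\psi(x_j(t))-w_j|\le t-t_0\qquad(t_j\le t\le T)
\end{equation}
in each execution that contains $j$.

\emph{Step 3: counting.} In $E'$, write the lifted final positions of the affected robots as $X(z_j)$. The $z_j$ are at least $N$ distinct points of one coset of $\frac1{N+1}\mathbb Z$. Their minimum $\alpha$ and maximum $\beta$ therefore satisfy $\beta-\alpha\ge1-2/(N+1)$.

Let $\alpha\le a\le b\le\min\{\beta,\alpha+1\}$. We claim that
\begin{equation}\label{eq:count}
\psi(X(b))-\psi(X(a))-2S\le Nr(b-a)+3r.
\end{equation}
We may assume that the left side is positive. It is then the length of the open interval
\[
J=\bigl(\psi(X(a))+S,\ \psi(X(b))-S\bigr).
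\]
By~\eqref{eq:label}, the robot with $z_j=\alpha$ has label at most $\inf J$, and the robot with $z_j=\beta$ has label at least $\sup J$. Labels change by at most $r$ per edge on the tree path between them. If $m$ robots have labels in $J$, it follows that $|J|\le(m+1)r$. By~\eqref{eq:label} and monotonicity, each of these robots has $a<z_j<b$. Hence
\[
m\le(N+1)(b-a)+1\le N(b-a)+2,
\]
which proves~\eqref{eq:count}.

Now let $\alpha\le a\le b\le\alpha+1$ be arbitrary. Replacing $a$ and $b$ by $\min\{a,\beta\}$ and $\min\{b,\beta\}$ does not increase $b-a$, and lowers $X(b)-X(a)$ by at most $2\Lambda/N$. So~\eqref{eq:psi} and~\eqref{eq:count}, with $c=\alpha$ in~\eqref{eq:delta}, give
\[
\Delta(Nr)\le2S+2V\kappa r+3r+2\Lambda/N.
\]
Substituting $S=T-1/2+2\kappa r$ completes the proof.
\end{proof}

\begin{theorem}[Sufficient Condition]\label{thm:suf}
For all $r>0$, $n\ge2$ and even $k\ge2$, Algorithm 2 is valid and collision-free. If $N\ge n$, it uses at most $N+2n+2k^2$ transmissions and completes by time
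\[
\frac{1+\Delta(nr)}2+\frac3k+\frac{2\Lambda^2k^2}n.
\]
If $N<n$, it uses at most $3N+2k^2$ transmissions and completes by time $3/2+3/(2k)$.
\end{theorem}
\begin{proof}
The three nominal phases take time $1/2+3h/2\le5/4$. They preserve the nominal order, so they are collision-free by~\eqref{eq:gap}.

If $N<n$, the count cannot reach $n$, and all robots start Algorithm 1 together. Apart from (T2), each robot transmits at most three times. Theorem~\ref{thm:any} gives the claim.

Let $N\ge n$. For $d<q$ the Lipschitz bound gives $u_{d+1}-u_d\ge h/\lambda$. By Lemma~\ref{lem:convoy}(a),
\[
N_d\ge nh/\lambda-k=P.
\]
Thus every post is occupied after Stretch, and every robot is at a post. By~\eqref{eq:gap}, robots at adjacent posts are within $h/P+\eta\le r$ of each other. So (T3) tells every robot $N$ and the number of robots at earlier posts, from which it obtains its rank. Since $qh\le Y(1)\le\lambda$, we have $qP\le n$, and (T3) uses at most $2n$ transmissions.

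Consider robot $i$ from station $d$. It has $y_i\in[dh,(d+1)h]$. Since $\lambda<n\gamma\le N\gamma$, Lemma~\ref{lem:convoy}(b) gives $|y_i-Y(i/N)|\le h+k\gamma$. By~\eqref{eq:off}, $|x_i-y_i|\le h/2$. With Lemma~\ref{lem:profile},
\[
|x_i-X(i/N)|\le\frac h2+h+k\gamma+\frac{\Delta(\lambda)}2=\tau.
\]
So the last move respects the speed limit. It joins two strictly ordered configurations and ends at time
\begin{equation}\label{eq:total}
\frac{1+\Delta(\lambda)}2+3h+k\gamma.
\end{equation}

Finally, $n/\lambda=k(P+k)\le1/\gamma+2k^2$, and so
\[
n\gamma-\lambda\le2k^2\gamma\lambda\le2\Lambda^2k^2/n.
\]
Lemma~\ref{lem:delta} gives $\Delta(n\gamma)=\Delta(nr)$, and hence $\Delta(\lambda)\le\Delta(nr)+2\Lambda^2k^2/n$. Insert this and $k\gamma\le\Lambda^2k^2/n$ in~\eqref{eq:total}.
\end{proof}

The two conditions together give the main result.

\begin{theorem}[Optimal Time]\label{thm:main}
For all $n\ge2$ and $r>0$,
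\[
-\frac Cn\le T^*(n)-\frac{1+\Delta(nr)}2\le\frac C{n^{1/3}}.
\]
The upper bound is attained by a collision-free strategy that uses at most $N+2n+18n^{2/3}$ transmissions for every $N\ge n$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:suf} with the least even $k\ge n^{1/3}$, which is at most $3n^{1/3}$. If $nr<\Lambda$, the lower bound is Theorem~\ref{thm:nec} with $N=n$.

If $nr\ge\Lambda$, then $\Delta(nr)=0$. Start $n$ robots arbitrarily close to $0$. The gaps of a uniform configuration are at most $\Lambda/n$, so some robot must come within $\Lambda/(2n)$ of the point $1/2$. Hence $T^*(n)\ge1/2-\Lambda/(2n)$.
\end{proof}

The last argument also applies to a centralized controller. So, as $n\to\infty$ with $nr_c$ fixed, limited range costs no time if and only if $r_c\ge\Lambda L/n$. By Theorem~\ref{thm:any}, the number of transmissions is within a factor $3+o(1)$ of the minimum.

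\section{Practical Extensions}\label{sec:ext}
\subsection{No Estimate of the Team Size}
Algorithm 2 is valid for all teams, but its speed is tuned to $n$. The following variant has no such parameter.

\begin{theorem}\label{thm:free}
For every $r>0$ and even $k\ge2$, there is one collision-free strategy under which every team of $N\ge2$ robots uses at most $2N+2k^2$ transmissions and completes by time
\[
\frac{1+\overline\Delta(Nr)}2+C\Bigl(\frac1k+\frac{k^2}N\Bigr).
\]
\end{theorem}
By Lemma~\ref{lem:delta}, this leading term equals that of $T^*(N)$ whenever $Nr\le\Lambda_-$ or $Nr\ge\Lambda$.

\begin{proof}
Choose origins with $X(0)=0$. Run Gather and Convoy with $Y=X$, $\lambda=\Lambda$ and $\eta=h\min\{r,1\}/4$. Then $q=k-1$, and $\ell_d=u_{d+1}-u_d\ge h/\Lambda$ for all $d$.

Every cluster sends a token to station $q$. At any time, the tokens bound for $q$ that have already turned back are at one point. Let the part moving with them carry a counter in (T2). When such tokens of a cluster of size $m$ turn back, the group knows $m$ and adds it to the counter. The final group at station $q$ therefore knows $N$.

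Next, in time $h$, each group with $N_d\ge2$ spreads evenly over its \emph{cell} $[dh,(d+1)h]$, occupying both ends. If $N<\Lambda k(k+2)$, nobody transmits, and after one unit of waiting all robots run Algorithm 1. The total time is then less than $4\le8\Lambda k^2/N$.

Otherwise every $N_d\ge2$, by Lemma~\ref{lem:convoy}(a). Put $\rho=\min\{r-\eta,\Lambda/N\}$. Robots $N$ and $1$ are at the same nominal point modulo one, so robot $N$ can inform robot $1$. They start two relays, one backward and one forward. The robot holding the message approaches the next robot until their nominal gap is at most $\rho$. It then stops and passes on $N$ and its rank. By~\eqref{eq:gap} the message is heard. Crossing cell $d$ takes time
\[
(h-(N_d-1)\rho)_+\le\tau_d:=(h-N\rho\ell_d)_++(k+1)\rho.
\]

The numbers $\tau_d$ can be computed from $N$. Some boundary between cells $d$ and $d+1$, with $0\le d\le k-2$, splits them into two sums that are each at most $B=\frac12\sum_d\tau_d+\max_d\tau_d$. Both relays stop at the first such boundary. Each takes time at most $B$. Each also takes less than one unit, so nobody starts Algorithm 1.

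Since $h=\int_{u_d}^{u_{d+1}}X'$, we have
\[
\sum_d\tau_d\le\overline\Delta(N\rho)+k(k+1)\Lambda/N.
\]
If $\rho=\Lambda/N$, then $\overline\Delta(N\rho)=0$. Otherwise $Nr\le2\Lambda$, so $N\eta\le\Lambda h$ and $\overline\Delta(N\rho)\le\overline\Delta(Nr)+\Lambda h$. Also $\max_d\tau_d\le h+(k+1)\Lambda/N$.

At time $B$ after the relays start, each robot knows $N$ and its rank $i$, and is nominally still in its cell. By Lemma~\ref{lem:convoy}(b) and~\eqref{eq:off}, it is within $3h/2+\Lambda k/N$ of $X(i/N)$. A simultaneous move of that duration finishes the formation. Adding the durations gives the time bound. The relays, or the fallback, use at most $N$ transmissions.
\end{proof}

\subsection{Communication with Neighbors Only}
Suppose, as in~\cite{zt}, that robot $i$ can identify robots $i\pm1$ and can talk only to them, when they are in range. Algorithms 1 and 2 can then be run with the same trajectories.

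At each of the $k+1$ uses of (T1) or (T2), every robot announces its nominal point and offset. Its forward neighbor is in its group exactly when that neighbor has the same point and a larger offset. The two ends of each group thus recognize themselves. One pass up the group and one pass down distribute the size, the ranks and $m$. The messages of (T3) are also passed from robot to robot, and Algorithm 1 counts its single group in the same way.

Each robot then transmits at most $3$ times in Algorithm 1 and at most $3k+8$ times in Algorithm 2. The time bounds of Theorems~\ref{thm:any} and~\ref{thm:suf} are unchanged. We do not claim Theorem~\ref{thm:nec} in this setting, because recognizing a cyclic neighbor can reveal that a distant arc is empty.

\subsection{Limited Sensing Range}
For the sensing range $r_s$, the conditions in~\cite{zt} are that $r_s\ge D_{\rm in}/2$ is necessary and that the diameter of $\Q$ is sufficient. With exact measurements, the smaller value is the threshold.

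\begin{theorem}
Suppose that the stationary target $o$ is unknown, and that a robot reads its exact distance to $o$ whenever this is at most $r_s$. Let $r_c>0$. If $r_s\ge D_{\rm in}/2$, one collision-free strategy completes by time $2L/v$ for every target and every team, with one transmission per robot. If $r_s<D_{\rm in}/2$, no strategy converges for every target, even asymptotically.
\end{theorem}
\begin{proof}
The first two steps of Algorithm 1 do not use $o$. After them, let all robots make one full lap together. Each passes a boundary point nearest to $o$, where it records its smallest reading $\delta\le D_{\rm in}/2$. The disk of radius $\delta$ about $o$ lies in $\Q$, so this point is not a vertex. The target is at distance $\delta$ along the inward normal there. Every robot can now perform the third step.

The converse follows the observation in~\cite{zt}. If $r_s<D_{\rm in}/2$, all targets in some open disk produce no readings, and hence the same trajectories. A limit point of the configurations would be uniform about each of these targets. But the points from which some two of its robots subtend the angle $2\pi/N$ lie on finitely many circles and lines, which cannot cover a disk.
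\end{proof}

\section{Discussion and Conclusion}\label{sec:conc}
For robots with a map and a common clock, the communication range does not decide whether the uniform configuration can be reached. It decides how long this takes, and Theorem~\ref{thm:main} gives that time to leading order for every convex polygon, target and range.

The optimality statement concerns large teams, and Algorithm 1 may be faster for small ones. If each round of transmissions takes time $\Delta t$, pausing the robots adds at most $(2n+k+2)\Delta t$ to Algorithm 2. Unlike the feedback law of~\cite{zt}, our strategies must be restarted after a disturbance, and we prove nothing about noisy measurements or moving targets.

Two questions remain. The first is the true size of the error term in Theorem~\ref{thm:main}. The second is whether a strategy with no estimate of $N$ can attain $\Delta$ in place of $\overline\Delta$ when $\Lambda_-<Nr<\Lambda$.

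\appendix[Calculation of $\Delta$]
We prove Lemma~\ref{lem:delta}. Consider an edge whose line is at distance $\delta$ from $o$. The point $p$ of this edge seen at angle $\theta$ from the perpendicular is at signed distance $\delta\tan\theta$ from its foot. Hence, at $p$,
\[
X'=2\pi\delta\sec^2\theta=2\pi\|p-o\|^2/\delta.
\]
So $X'$ is bounded and nonconstant, and $\Lambda_-=2\pi\,\mathrm{dist}(o,\partial\Q)$. Its mean is one, which gives $\Lambda_-<1<\Lambda$. For a square with a central target, $\Lambda_-=\pi/4$ and $\Lambda=\pi/2$.

The inner maximum in~\eqref{eq:delta} is continuous and periodic in $c$, so the minimum is attained. Each bracket is nonincreasing and $1$-Lipschitz in $\lambda$, and therefore so is $\Delta$. The bracket equals $\int_a^b(X'-\lambda)$. Bounding the integrand by its positive part, and testing $a=b$ and $b=a+1$, gives
\[
(1-\lambda)_+\le\Delta(\lambda)\le\overline\Delta(\lambda).
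\]
The right side is $1-\lambda$ for $\lambda\le\Lambda_-$ and zero for $\lambda\ge\Lambda$. Conversely, if $\Delta(\lambda)=0$, then $X$ is $\lambda$-Lipschitz on a full period, so $\lambda\ge\Lambda$.

\end{document}
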